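# Universal Approximation by Fuzzy Rules: A Proof by Moving Averages

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the theorem of Wang and Mendel that fuzzy systems with product inference and centroid defuzzification, with freely chosen regions, continuous membership functions and rules, uniformly approximate every real continuous function on a compact box. The proof rests on one identity: a complete rule base with equally spaced triangular membership functions computes a moving average of its own table of outputs. Only uniform continuity and the formula for the volume of a box are used. The proof is much simpler than the original one. Compared with the shortest direct proof known to us, it saves a step when normalized rule weights are also required. For the bare existence statement the two are about equally short, and no strict improvement is claimed.**

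## I. INTRODUCTION

A fuzzy system builds a function of several variables from membership functions of one variable each. A designer who adopts this structure needs to know that it places no limit on the attainable accuracy. Wang and Mendel [1, Theorem 1] proved this for continuous functions on a compact box, provided that the regions, membership functions and rules may be chosen freely.

The proofs closest to our subject are of two kinds. The first is algebraic. In [1] the fuzzy systems are shown to form an algebra that separates points and vanishes nowhere, and the Stone–Weierstrass theorem supplies the approximation. The second is direct. Kosko [2], Castro [3], and Zeng and Singh [4] use rules that act only on small sets, so that the output is an average of nearly correct values. This is the partition-of-unity argument, which for products of compact spaces goes back to Dieudonné [5]. A recent summary of such theorems for rule-based systems appears in [6].

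The direct proofs examine the rule weights to see that some are positive and that the distant ones vanish. We ask: "Can one description of the weights give well-definedness, normalization and the error bound together?"

The key idea is to read each weight as a volume. A grid cuts a unit cube into smaller boxes, and the volumes of these boxes are products of triangular membership values. This fact is not ours. The triangle is the convolution of two rectangular pulses in Schoenberg's theory of splines [7]. Weighting by overlap is the cloud-in-cell method [8], and random table look-up with the same mean is used in computer graphics [9]. A probabilistic reading of fuzzy control is given in [10]. The approximant itself is the ordinary multilinear interpolant, a system of the kind treated in [4]. Our contribution is only to use the volume identity as the proof of the theorem, which we have not seen done elsewhere.

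Section II constructs the rules in three steps. Section III states the identity and the theorem. Section IV compares the proof with earlier ones, and Section V concludes. The proofs are in Appendix I.

## II. GENERATING FUZZY RULES FROM A TABLE

Let the input space be
$$Q=[a_1,b_1]\times\cdots\times[a_n,b_n].$$
A coordinate with $a_j=b_j$ can be given one region, with membership value one, and then ignored. We therefore take $a_j<b_j$ for all $j$.

*Step 1—Divide the Input Space*

Choose a positive integer $N$, and change the origin and unit of each axis so that $Q=[0,N]^n$. We call these *grid units*. Put
$$\Lambda(t)=\max(0,\,1-|t|).$$
On each axis, for $l=0,\dots,N$, let $A_l$ be the region $\{t\in[0,N]:|t-l|\le 1/2\}$, with membership function $\Lambda(t-l)$.

*Step 2—Divide the Output Space*

Let $G=\{0,\dots,N\}^n$, and suppose that a table of real numbers $\bar y^k$, $k\in G$, is given. Cut the output axis midway between consecutive distinct values of the table. Give the region containing the value $c$ the membership function $1/(1+|y-c|)$. This function equals one only at $c$, so $c$ is the center of the region in the sense of [1].

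*Step 3—Fill the Rule Base*

For each $k\in G$, adopt the rule

> IF $x_1$ is $A_{k_1}$ and $\cdots$ and $x_n$ is $A_{k_n}$, THEN $y$ is in the region with center $\bar y^k$.

The weight of this rule at the input $x$ is
$$w_k(x)=\prod_{j=1}^n\Lambda(x_j-k_j). \tag{1}$$

## III. FUZZY SYSTEM AS A MOVING AVERAGE

The systems considered in [1] are the mappings
$$f(x)=\frac{\sum_{i=1}^K \bar y^i\prod_{j=1}^n m_j^i(x_j)}{\sum_{i=1}^K\prod_{j=1}^n m_j^i(x_j)}, \tag{2}$$
where Rule $i$ has input membership functions $m_1^i,\dots,m_n^i$ and output center $\bar y^i$. The mapping is *well-defined* if its denominator has no zero on $Q$. The assumptions of [1] are as follows.

*AS.1:* The input and output regions may be chosen at will.

*AS.2:* A membership function may be any continuous function with values in $[0,1]$ that has no zero on its own region.

*AS.3:* Each box of the rule base, that is, each combination of input regions, may be given any rule.

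Steps 1–3 respect these assumptions, since each input membership function is at least $1/2$ on its region and the output membership functions are positive everywhere. Returning to the original units changes each variable separately, so it preserves both the assumptions and the form (2).

Write $\lfloor z\rfloor$ for the vector obtained by rounding every coordinate of $z$ down to an integer.

*Lemma 1:* For the system of Steps 1–3, the denominator of (2) is identically one. In grid units,
$$f(x)=\int_{x+[0,1)^n}\bar y^{\lfloor z\rfloor}\,dz\qquad(x\in Q). \tag{3}$$

The integrand is constant on each of finitely many boxes, so (3) is a finite sum of values times volumes. The main result follows by tabulating the function to be approximated.

*Theorem 1:* Under AS.1–AS.3, for every continuous $g:Q\to\mathbb R$ and every $\varepsilon>0$, there is a well-defined system $f$ of the form (2) such that
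$$|f(x)-g(x)|<\varepsilon\qquad\text{for all }x\in Q.$$
The system can be chosen with equally spaced triangular input membership functions, a rule in every box, and denominator identically one.

The first sentence is Theorem 1 of [1] at full strength. The second is known from the direct approach. It does not follow from the algebraic argument of [1], which multiplies membership functions and so leaves the triangular class. As in [1], the theorem asserts that a suitable rule base exists. It makes no assertion about rule bases learned from arbitrary data.

*Example 1:* Let $n=2$ and $x=(0.3,\,0.6)$ in grid units. The grid lines cut the square $[0.3,1.3)\times[0.6,1.6)$ into four rectangles, of areas $0.28$, $0.12$, $0.42$ and $0.18$. These are the weights of the rules $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$.

## IV. COMPARISON WITH EARLIER PROOFS

*The Algebraic Proof:* The argument of [1] verifies closure under sums, products and scalar multiples, constructs a system separating two given points, and constructs a nonvanishing system. It then invokes the Stone–Weierstrass theorem. None of these steps is needed here, and no lemma of [1] is used.

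*The Direct Proof:* The papers [2]–[4] treat other or wider classes of systems, so their printed lengths are not a fair standard. We compare instead with the shortest form of their method that we know for (2).

That argument chooses the grid by uniform continuity and sets $\bar y^k=g(k)$. The node nearest to $x$ has positive weight, so $f$ is well-defined. A node that differs from $x$ by at least one in some coordinate has weight zero and can be discarded. The remaining terms make $f(x)$ a weighted average of numbers within $\varepsilon$ of $g(x)$. To obtain denominator one, it must also check that $\sum_l\Lambda(t-l)=1$ and expand a product of $n$ such sums.

**TABLE I. Ingredients of the Three Proofs**

| Task | Algebraic proof | Direct proof | Present proof |
|---|---|---|---|
| Theorem cited | Stone–Weierstrass | Uniform continuity, or Heine–Borel | Uniform continuity |
| Nonzero denominator | Assumed, with separate lemmas | Find a rule of positive weight | A unit cube has volume one |
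| Denominator one | Not obtained | A further calculation | The same fact |
| Approximation | Five properties of the family | Discard distant rules and average the rest | Average over the cube |

The present proof does not have to find an active rule, separate the active rules from the inactive ones, or sum the triangles. In exchange, it has to recognize the weights as volumes. This saves a step for the whole of Theorem 1. For the first sentence alone the exchange is about even, so we fall short of a proof that is clearly simpler than the best direct one.

Formula (3) also shows a property for which the direct estimate needs another argument. With $\bar y^k=g(k)$, it reads
$$f(x)=\int_{[0,1)^n}g(\lfloor x+u\rfloor)\,du .$$
If $g$ is nondecreasing in $x_j$, then so is the integrand for each $u$, and hence so is $f$. This is the known monotonicity property of interpolated tables [11].

## V. CONCLUSION

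We proved the universal approximation theorem of [1], under its own assumptions, by writing a fuzzy system as a moving average of a table. The proof has three features: 1) it cites no approximation theorem; 2) it gives an explicit, complete rule base with triangular input membership functions; and 3) it obtains well-definedness, normalization and the error bound from one dissection of a cube. The simplification is substantial relative to [1]. Relative to the direct proofs it is small, and is limited to the points listed in Section IV.

## APPENDIX I

*Proof of Lemma 1:* Fix $x\in[0,N]^n$ and let $W=x+[0,1)^n$. Since $W\subset[0,N+1)^n$, we have $\lfloor z\rfloor\in G$ for all $z\in W$. Thus $W$ is the disjoint union, over $k\in G$, of the possibly empty boxes
$$\{z\in W:\lfloor z\rfloor=k\}=\prod_{j=1}^n\Big([x_j,x_j+1)\cap[k_j,k_j+1)\Big).$$
The $j$th side has length $\Lambda(x_j-k_j)$, so by (1) this box has volume $w_k(x)$. Hence the denominator of (2) is the volume of $W$, which is one, and the numerator is the integral in (3). Q.E.D.

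For Theorem 1 we use the following standard fact [12, Theorem 4.19].

*Uniform Continuity:* If $g$ is continuous on the compact box $Q$ and $\varepsilon>0$, there is a $\delta>0$ such that $|g(p)-g(x)|<\varepsilon$ whenever $p,x\in Q$ and $\max_j|p_j-x_j|<\delta$.

*Proof of Theorem 1:* Take $N$ with $(b_j-a_j)/N\le\delta$ for all $j$, pass to grid units, and apply Steps 1–3 with $\bar y^k=g(k)$. If $x\in Q$ and $z\in x+[0,1)^n$, then $x_j-1<\lfloor z_j\rfloor<x_j+1$ for every $j$. Hence $g(\lfloor z\rfloor)$ differs from $g(x)$ by less than $\varepsilon$. By Lemma 1, $f(x)$ is the mean of these values, so $|f(x)-g(x)|<\varepsilon$. Q.E.D.

## REFERENCES

The accounts of [2]–[5], [7] and [8] are given from memory. They serve for attribution only, and no proof depends on them.

[1] L.-X. Wang and J. M. Mendel, "Generating fuzzy rules by learning from examples," *IEEE Trans. Syst., Man, Cybern.*, vol. 22, no. 6, pp. 1414–1427, 1992.

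[2] B. Kosko, "Fuzzy systems as universal approximators," *IEEE Trans. Comput.*, vol. 43, pp. 1329–1333, 1994.

[3] J. L. Castro, "Fuzzy logic controllers are universal approximators," *IEEE Trans. Syst., Man, Cybern.*, vol. 25, pp. 629–635, 1995.

[4] X.-J. Zeng and M. G. Singh, "Approximation theory of fuzzy systems—MIMO case," *IEEE Trans. Fuzzy Syst.*, vol. 3, pp. 219–235, 1995.

[5] J. Dieudonné, "Sur les fonctions continues numériques définies dans un produit de deux espaces compacts," *C. R. Acad. Sci. Paris*, vol. 205, pp. 593–595, 1937.

[6] H. Shiraishi, H. Ishibuchi, and M. Nakata, "Kolmogorov-Arnold classifier systems as universal approximators," arXiv:2609.37958, 2026.

[7] I. J. Schoenberg, "Contributions to the problem of approximation of equidistant data by analytic functions, Part A," *Quart. Appl. Math.*, vol. 4, pp. 45–99, 1946.

[8] C. K. Birdsall and D. Fuss, "Clouds-in-clouds, clouds-in-cells physics for many-body plasma simulation," *J. Comput. Phys.*, vol. 3, pp. 494–511, 1969.

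[9] M. Pharr, B. Wronski, M. Salvi, and M. Fajardo, "Filtering after shading with stochastic texture filtering," arXiv:2407.06107, 2024.

[10] I. Perfilieva and V. Kreinovich, "Probabilistic interpretation of fuzzy transforms and fuzzy control," Univ. of Texas at El Paso, Tech. Rep. UTEP-CS-09-17, 2009.

[11] M. Gupta *et al.*, "Monotonic calibrated interpolated look-up tables," arXiv:1505.06378, 2015.

[12] W. Rudin, *Principles of Mathematical Analysis*, 3rd ed. New York: McGraw-Hill, 1976.
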